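# How Much of the Equilibrium Margin Bound Can Be Attained Efficiently?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Equilibrium margin (Emargin) bound of Wang et al. (2011) gives an error of about $1/(n\theta^2)$ even when $1/\theta^2$ of the $n$ training examples miss the margin $\theta$. We ask how much of this guarantee is available in polynomial time, for base classes of polynomial size and polynomially small margins. A soft-margin linear program keeps the rate up to $1/\theta$ margin errors. Under the bipartite planted clique conjecture, this threshold has the optimal exponent among all efficient learners, whatever form their output takes. A stronger lower bound holds unconditionally for statistical query learners.

We also study learners that return a convex combination of the given base classifiers, which need not be closed under negation. For these we determine the optimal error exponent beyond the threshold, under the ordinary planted clique conjecture. In the same setting the Emargin bound can be minimized within a factor $O(n^{1/3})$, and under the same conjecture not within $n^{1/3-\varepsilon}$.

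## 1. Introduction

Margin theory relates the test error of a voting classifier to its training margins (Schapire et al., 1998). If all $n$ margins are at least $\theta$, the error is about $1/(n\theta^2)$ at most (Breiman, 1999). Wang et al. (2011) removed the requirement that all margins be large. Up to logarithms, their Emargin bound is $q+1/(n\theta^2)$, where $q$ is the fraction of margins below $\theta$. So $1/\theta^2$ examples can be given up at no cost in the rate.

Statistically, little room is left. The bounds of Gao and Zhou (2013) and Larsen and Schalburg (2025), together with the lower bounds of Grønlund et al. (2019, 2020), determine the trade-off for finite base classes up to constants over most of the parameter range.

Wang et al. closed with an algorithmic question. They expected direct optimization of their bound to be difficult, proposed a linear program for reweighting the base classifiers, and asked for a relaxation that improves the Emargin and the Emargin error. Martinez and Gray (2019) studied such reweightings experimentally. This paper shows how far any efficient method can go in the worst case. We take $\theta$ and $q$ to be inverse powers of $n$, and the base class to have polynomial size.

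- **Voting classifiers.** A soft-margin program has error about $q/\theta+1/(n\theta^2)$. Under the planted clique conjecture, the exponent of the first term, whenever that term dominates, is optimal among efficient learners that return a convex combination of the base classifiers. The optimal exponent for approximating the Emargin bound is then $1/3$. The hard base classes here are not closed under negation.
- **Arbitrary classifiers.** Under the bipartite planted clique conjecture, no efficient learner keeps the rate $1/(n\theta^2)$ once the number of margin errors is polynomially larger than $1/\theta$. The number that can be tolerated efficiently is thus the square root of the number that the Emargin bound tolerates.
- **Statistical queries.** A larger gap holds for statistical query learners, with no complexity assumption.

The closest earlier work concerns agnostic learning of halfspaces with a margin. The hinge loss pays a factor of order $1/\theta$, which is essentially optimal among convex losses (Ben-David et al., 2012). For Euclidean margins, Diakonikolas et al. (2019) excluded proper learning within a factor $(1/\theta)^{1/\mathrm{polyloglog}(1/\theta)}$ if $\mathrm{NP}\ne\mathrm{RP}$. With the Sliding Scale Conjecture they excluded $(1/\theta)^c$ for some $c>0$. For the margins used in boosting, Diakonikolas et al. (2020) proved running time lower bounds for a small constant factor. Daniely (2016) excluded subpolynomial factors for improper learners, under assumptions on random XOR formulas. These results do not locate the threshold or the exponents above.

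Our reductions build on Brennan and Bresler (2019, 2020). They multiplied planted clique instances by imbalanced matrices, including sparse random ones, to prove hardness of robust sparse mean estimation. Our bound for arbitrary classifiers is an application of their method, and its exponent corresponds to their trade-off. The tight bound for voting classifiers needs further steps, in particular a proof that every convex combination fails, however small its margins.

Section 2 recalls the Emargin bound and states the assumptions. Section 3 gives the bounds for learning, and Section 4 interprets them. Section 5 treats optimization of the bound. The proofs are in Section 6, and Section 7 concludes.

## 2. Background

Let $\mathcal H=\{h_1,\dots,h_T\}$ be the base class. We identify an instance with its list of base predictions, so that $\mathcal X=\{-1,+1\}^T$ and $h_t(x)=x_t$. A voting classifier is $f(x)=\langle w,x\rangle$ for a probability vector $w$. Its margin on $(x,y)$ is $yf(x)$, and it errs when $yf(x)\le0$. We write $P_{\mathcal D}$ for probability under the data distribution and $P_{\mathcal S}$ for frequency in a training set of size $n$. Throughout, $8<n\le T\le e^n$, logarithms are natural, and $\tilde O$ hides powers of $\log n$.

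Let $D(q\|p)$ be the Bernoulli relative entropy. Let $D^{-1}(q,u)$ be the solution $p\ge q$ of $D(q\|p)=u$, with $D^{-1}(1,u)=1$. For $p\ge q$ we have $(p-q)^2/(2p)\le D(q\|p)\le-\log(1-p)$, and therefore

$$\max\{q,\tfrac12\min(1,u)\}\le D^{-1}(q,u)\le 2q+2u. \tag{1}$$

Define

$$u(\theta)=\frac1n\left(\frac8{\theta^2}\log\frac{2n^2}{\log T}\,\log(2T)+2\log T+\log(10n)\right),$$

$$B(f)=\frac{\log T}{n}+\inf_{0<\theta\le1}D^{-1}\Big(P_{\mathcal S}\big(yf(x)<\theta\big),\,u(\theta)\Big).$$

The optimal $\theta$ is the Emargin of $f$, and the corresponding frequency is its Emargin error.

**Theorem 1** *(Wang et al., 2011, Theorem 3) With probability at least $9/10$ over $\mathcal S$, every voting classifier satisfies $P_{\mathcal D}(yf(x)\le0)\le B(f)$.*

The original statement excludes $\theta\le\sqrt{8/T}$ and margin error one. Since $T\ge n$, the excluded choices give values of at least one, so they may be included.

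We use two assumptions. A test *distinguishes* a planted distribution from a null distribution if it accepts the former with probability at least $1/2$ at all large sizes, and the latter with probability tending to zero.

**Planted clique conjecture** (see Jerrum, 1992; Barak et al., 2019). For each fixed $0<\epsilon<1/2$, no randomized polynomial-time test distinguishes $G(V,1/2)$ with a randomly placed clique of size $\lceil V^{1/2-\epsilon}\rceil$ from $G(V,1/2)$.

**Bipartite planted clique conjecture** (a special case of the form in Brennan and Bresler, 2020). Let $A$ be a uniform $N\times N^3$ sign matrix. For each fixed $0<\epsilon<1/2$, no randomized polynomial-time test distinguishes $A$ with a random $\lceil N^{1/2-\epsilon}\rceil\times N$ submatrix set to $+1$ from $A$.

A *statistical query learner* has access to the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017) in place of $n$ examples. It submits functions $\phi(x,y)\in[0,1]$. If $\phi$ has mean $\mu$, the oracle may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

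## 3. Bounds for Efficient Learners

We begin with the upper bound. Algorithm 1 is a form of soft-margin boosting (Rätsch et al., 2001; Demiriz et al., 2002), and its analysis is the usual one for the hinge loss.

> **Input:** a training set $\mathcal S$.
>
> **For** $\gamma=2^{-j}$, $j=0,\dots,\lceil\log_2n\rceil$: use linear programming to find a voting classifier $g_\gamma$ minimizing $\sum_i\max\{0,\gamma-y_ig_\gamma(x_i)\}$.
>
> **Output:** the $g_\gamma$ with the smallest $P_{\mathcal S}(yg_\gamma(x)<\gamma/2)+u(\gamma/2)$.

Algorithm 1: The soft-margin program.

**Theorem 2** *For every voting classifier $f$ and every $\theta\in(0,1]$, the output $g$ of Algorithm 1 satisfies*

$$B(g)\le\frac{16}{\theta}P_{\mathcal S}\big(yf(x)<\theta\big)+33\,u(\theta).$$

In what follows, all exponents are fixed rational numbers.

**Definition 3** *Let $0<a<1/2$, $b>0$ and $T=n^4$. The class $\mathcal P_n(a,b)$ consists of the distributions for which some voting classifier has*

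$$P_{\mathcal D}\big(yf(x)<n^{-a}\big)\le n^{-b}.$$

*A learner **guarantees error** $\varepsilon_n$ if, for all large $n$ and all $\mathcal D\in\mathcal P_n(a,b)$, its output has error at most $\varepsilon_n$ with probability at least $2/3$. The learner receives $n$ examples, or access to $\mathrm{VSTAT}(n)$, and may know $a$ and $b$.*

By Markov's inequality, (1) and Theorem 1, minimizing the Emargin bound guarantees error

$$\tilde O\big(n^{-b}+n^{2a-1}\big). \tag{2}$$

By Theorem 2, Algorithm 1 guarantees error

$$\tilde O\big(n^{a-b}+n^{2a-1}\big). \tag{3}$$

The two rates agree when $a+b\ge1$. Our main result is that for $a+b<1$ the exponent in (3) is the best possible for efficiently computed voting classifiers.

**Theorem 4** *Assume the planted clique conjecture. Let $a+b<1$, $0<\zeta<1/2$, $r\ge0$ and*

$$r>b-a.$$

*No polynomial-time learner that outputs a voting classifier guarantees error $(\frac12-\zeta)n^{-r}$ on $\mathcal P_n(a,b)$.*

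In particular, when $b<a$ such a learner cannot guarantee a constant advantage over guessing. The next two theorems do not restrict the form of the output, so they also apply when $\mathcal H$ is closed under negation.

**Theorem 5** *Assume the bipartite planted clique conjecture. Let $a+b<1$, $0<\zeta<1/2$, $r\ge0$ and*

$$r>1-2a-\tfrac23(1-a-b).$$

*No polynomial-time learner whose output can be evaluated in polynomial time guarantees error $(\frac12-\zeta)n^{-r}$ on $\mathcal P_n(a,b)$.*

**Theorem 6** *Let $a+b<1$, $0<\zeta<1/2$, $r\ge0$ and*

$$r>1-2a-\tfrac67(1-a-b).$$

*No learner making polynomially many queries to $\mathrm{VSTAT}(n)$ guarantees error $(\frac12-\zeta)n^{-r}$ on $\mathcal P_n(a,b)$.*

## 4. Explanation of the Bounds

Write $\theta=n^{-a}$ and $q=n^{-b}$. The governing quantity is $\Lambda=nq\theta$, the number of margin errors times the margin. For $\Lambda>1$ the results read as follows. Errors are capped at a constant, and arbitrarily small powers of $n$ are ignored.

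| Learner | Worst-case error | Assumption |
|---|---|---|
| Emargin minimization | at most $(1+\theta\Lambda)/(n\theta^2)$ | none |
| Algorithm 1 | at most $\Lambda/(n\theta^2)$ | none |
| Efficient, voting output | at least $\Lambda/(n\theta^2)$ | planted clique |
| Polynomially many statistical queries | at least $\Lambda^{6/7}/(n\theta^2)$ | none |
| Efficient, any output | at least $\Lambda^{2/3}/(n\theta^2)$ | bipartite planted clique |

Two cases deserve attention. The first is the regime of the third bound in Corollary 9 of Wang et al. (2011), where the margin errors do not affect the rate. The second is the equilibrium at which the two terms of (2) are equal.

**Corollary 7**

1. *Let $b\ge1-2a$, so that (2) is $\tilde O(n^{2a-1})$. If $a+b\ge1$, Algorithm 1 attains this rate. If $a+b<1$, then under the bipartite planted clique conjecture every efficient learner misses it by a power of $n$.*
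2. *Let $b=1-2a$, so that (2) is $\tilde O(n^{-b})$. If $b>1/3$, Algorithm 1 guarantees error $\tilde O(n^{-(3b-1)/2})$. Under their respective assumptions, the learners of Theorems 4, 5 and 6 cannot guarantee error $\frac12-\zeta$ when $b<1/3$, $b<1/4$ and $b<3/10$, respectively.*

All three constructions rest on one cancellation. A hidden vote has a small positive margin on most examples and large margins of negative average on a few. The few cancel the edge that the many would give to the relevant base classifiers. The Emargin bound only counts these exceptional examples, whereas an algorithm has to overcome their effect. Since margins are at least $-1$, cancellation needs an exceptional fraction of about $\theta$. On a part of the sample of size $1/\theta^2$, this means $1/\theta$ examples, which is the threshold.

## 5. Optimizing the Emargin Bound

Now let a training set be given, and put $B^*=\inf_fB(f)$. The following theorem limits every polynomial-time method of reweighting base classifiers, including any relaxation of the program proposed by Wang et al. (2011, Section 8).

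**Theorem 8**

1. *The output of Algorithm 1 satisfies $B(g)\le26\,n^{1/3}B^*$.*
2. *Assume the planted clique conjecture, and fix $\varepsilon>0$ and $0<\zeta<1/2$. No randomized polynomial-time algorithm finds, with probability $2/3$, a voting classifier of training error at most $\frac12-\zeta$ on every input with $n$ large, $T\le n^2$ and $B^*\le n^{-1/3+\varepsilon}$. Consequently none achieves approximation ratio $n^{1/3-\varepsilon}$.*

## 6. Proofs

"With high probability" means with probability tending to one, and inequalities involving $N$ or $n$ in the lower bounds are claimed for large values. Continuous random variables and matrix square roots are computed to polynomially many bits. This changes the distributions of our sign matrices by $o(1)$ in total variation.

The three lower bounds for learning share a padding step. Put $p=n^{-r}$. Given a *core* distribution $\mathcal D'$, let $\mathcal D$ draw from $\mathcal D'$ with probability $p$, and otherwise return $((1,\dots,1),+1)$. Every voting classifier has margin one on the latter example. So $\mathcal D\in\mathcal P_n(a,b)$ provided that some voting classifier satisfies

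$$P_{\mathcal D'}\big(yf(x)<n^{-a}\big)\le n^{r-b}. \tag{4}$$

An error of at most $(\frac12-\zeta)p$ on $\mathcal D$ implies an error of at most $\frac12-\zeta$ on $\mathcal D'$. If a core has fewer than $n^4$ coordinates, we repeat coordinates.

When $r\ge b$, a core with random labels satisfies (4), and all three theorems are immediate. Moreover, lowering $r$ only strengthens their conclusions, and each of the three lower limits on $r$ is below $1-2a$. We therefore assume

$$0\le r<\min\{b,1-2a\}. \tag{5}$$

### 6.1 Proof of Theorem 2

If $\theta<1/n$, then $u(\theta)\ge1$, and the claim follows from $B(g)\le2$. Otherwise take a grid value with $\gamma\le\theta<2\gamma$, and let $q=P_{\mathcal S}(yf(x)<\theta)$.

The objective value of $f$ is at most $2nq$. Each example with $yg_\gamma(x)<\gamma/2$ contributes more than $\gamma/2$ to the objective value of $g_\gamma$. Hence

$$P_{\mathcal S}\big(yg_\gamma(x)<\gamma/2\big)\le4q/\gamma\le8q/\theta.$$

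Also $u(\gamma/2)\le16u(\theta)$ and $(\log T)/n\le u(\theta)$. The selection rule and (1) give the theorem. ■

### 6.2 Proof of Theorem 4

The theorem will follow from a reduction that produces only about $1/\theta^2$ distinct examples.

**Proposition 9** *Fix $0<\epsilon<1/20$ and $0<\zeta<1/2$. There is a randomized polynomial-time map from graphs on $V$ vertices to sign matrices $M$ of size $N\times N^3$, where $N=\lfloor V/4\rfloor$, for which the following hold with high probability.*

1. *If a clique of size $\lceil V^{1/2-\epsilon}\rceil$ is planted, some probability vector $w$ has $(Mw)_i\ge N^{-1/2+\epsilon}$ for all but $N^{1/2+8\epsilon}$ rows.*
2. *If the graph is $G(V,1/2)$, every probability vector $w$ has $(Mw)_i\le0$ for more than $(\frac12-\zeta)N$ rows.*

We first describe the map. In the construction and its analysis, $T=N^3$.

*Products of columns.* Fix disjoint vertex sets $V_0,\dots,V_3$ of size $N$. Let $A_{lj}=1$ for an edge and $A_{lj}=-1$ otherwise. For $l\in V_0$ and $t=(j_1,j_2,j_3)\in V_1\times V_2\times V_3$, put

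$$X_{lt}=A_{lj_1}A_{lj_2}A_{lj_3}.$$

Taking products makes the fluctuations of the planted vote much smaller than its margin.

*Mixing of rows.* For $0<\sigma<1/2$ and $s=N^\sigma$, let $\Gamma$ be an $N\times N$ matrix of independent Bernoulli$(s/N)$ entries, and put

$$R_{il}=\frac{s/N-\Gamma_{il}}{\sqrt s}. \tag{6}$$

Here we take $\sigma=8\epsilon$.

*Shifting and rounding.* Let $\tau=N^{-1/2+\epsilon}$, and let the $U_{it}$ be independent and uniform on $[-1,1]$. Put

$$W_{it}=N^{-\epsilon}(RX)_{it}-\tau,\qquad M_{it}=\operatorname{sgn}(W_{it}+U_{it}).$$

Given $W$, the entries of $M$ are independent, and $M_{it}$ has mean $W_{it}$ whenever $|W_{it}|\le1$.

We need three lemmas.

**Lemma 10** *Fix $0<\sigma<1/2$. With high probability, each row and column of $\Gamma$ has at most $2s$ ones, and $\|R\|\le\log N$ in operator norm. For any $N\times N^3$ sign matrix $X$ independent of $\Gamma$, with high probability all entries of $RX$ are at most $\log N$ in absolute value.*

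**Proof of Lemma 10.** The first claim follows from the Chernoff bound. For the others we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). If $Y_j$ are independent centered $d\times d$ matrices of norm at most $\rho$, and both $\sum\mathbb EY_jY_j^\top$ and $\sum\mathbb EY_j^\top Y_j$ have norm at most one, then

$$\Pr\Big(\big\|\textstyle\sum Y_j\big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2+2\rho x/3}\Big).$$

The entries of $R$ are centered, bounded by $s^{-1/2}$, and of variance at most $1/N$. Apply the inequality with $x=\log N$ to $R$, written as a sum of single-entry matrices, and with $d=1$ to each entry of $RX$. The total failure probability is $O(N^4e^{-(\log N)^2/3})=o(1)$. ■

We twice use the sampling argument of Schapire et al. (1998). For a probability vector $v$ and $\gamma\in(0,1]$, let $\hat v$ be the average of $m(\gamma)=\lceil32\gamma^{-2}\log N\rceil$ basis vectors drawn independently from $v$. Hoeffding's inequality gives, for each sign vector $z$,

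$$\Pr\big(|\langle z,\hat v-v\rangle|>\gamma/4\big)\le2/N. \tag{7}$$

The next lemma is a one-sided restricted isometry estimate of a known kind (Rudelson and Vershynin, 2008). We include a short proof.

**Lemma 11** *If the graph is $G(V,1/2)$, then with high probability every nonnegative vector $v$ satisfies*

$$\|Xv\|_2\le(\log N)^2\big(\sqrt N\|v\|_2+\|v\|_1\big).$$

**Proof of Lemma 11.** The rows $X_l$ are independent and identically distributed. Their coordinates are distinct products of independent signs, so $\mathbb E\langle X_l,v\rangle^2=\|v\|_2^2$.

Consider $\gamma=2^{-j}$ for $1\le j\le\lceil\frac12\log_2N\rceil$. For an average $g$ of $m=m(\gamma)$ basis vectors, let $Y(g)$ count the rows with $|\langle X_l,g\rangle|>\gamma/2$, and let $\bar Y(g)$ be its mean. Since $Y(g)$ is binomial, $\mathbb E\,2^{Y(g)}\le e^{\bar Y(g)}$. There are at most $T^m$ choices of $g$. By Markov's inequality and a union bound, with high probability

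$$Y(g)\le2\big(\bar Y(g)+m\log T+\log N\big)$$

for all these $\gamma$ and $g$.

Assume this event, and by homogeneity let $\|v\|_1=1$. Chebyshev's inequality and (7) give $\mathbb E_{\hat v}\bar Y(\hat v)\le16N\|v\|_2^2/\gamma^2+2$. Using (7) again,

$$\#\{l:|\langle X_l,v\rangle|>\gamma\}\le\mathbb E_{\hat v}Y(\hat v)+2\le C\gamma^{-2}\big(N\|v\|_2^2+\log^2N\big)$$

for an absolute constant $C$.

The entries of $Xv$ are at most one in absolute value. Those not exceeding the smallest $\gamma$ contribute at most one to $\|Xv\|_2^2$. Summing over the ranges $(\gamma,2\gamma]$ gives

$$\|Xv\|_2^2\le1+O(\log N)\big(N\|v\|_2^2+\log^2N\big),$$

which implies the lemma. ■

To handle arbitrarily small margins we separate the largest weights from the rest, as is common in the study of threshold functions (Servedio, 2007).

**Lemma 12** *Let $c=\zeta/3$ and $L=\lceil\zeta^{-2}\rceil$. Let $v$ be obtained from a probability vector $w$ by setting its $L$ largest coordinates to zero. For a uniform sign vector $Z$,*

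$$\Pr\big(\langle Z,w\rangle\le-c\|v\|_2\big)\ge(1-\zeta)/2.$$

**Proof of Lemma 12.** If $v=0$, this follows from symmetry. Otherwise, again by symmetry, it suffices to show that $\Pr(|\langle Z,w\rangle|<c\|v\|_2)\le\zeta$.

Suppose $\|v\|_\infty\ge c\|v\|_2$. Then the $L$ largest weights are all at least $c\|v\|_2$. By Erdős (1945), a randomly signed sum of $L$ numbers, each at least $\rho$, lies in a given open interval of length $2\rho$ with probability at most $2^{-L}\binom L{\lfloor L/2\rfloor}\le L^{-1/2}$. Conditioning on the other signs gives the claim.

Otherwise, the Berry–Esseen theorem shows that the distribution function of $\langle Z,v\rangle/\|v\|_2$ is within $\sum_t v_t^3/\|v\|_2^3\le c$ of the standard normal one. Any interval of length $2c$ then has probability at most $2c/\sqrt{2\pi}+2c\le\zeta$. Conditioning on the signs of the $L$ largest weights gives the claim. ■

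**Proof of Proposition 9.** Assume the conclusions of Lemma 10. Then $|W_{it}|\le\kappa$ for all $i,t$, where $\kappa=N^{-\epsilon}\log N+\tau=o(1)$.

*Part 1.* Put $k=V^{1/2-\epsilon}/6$, so that $\frac16N^{1/2-\epsilon}\le k\le\frac12N^{1/2-\epsilon}$. With high probability the clique meets each $V_j$ in a set $K_j$ of size between $k$ and $2k$. Let $w$ be uniform on $K_1\times K_2\times K_3$.

For $l\in K_0$ we have $(Xw)_l=1$. For any other $l$, the value $(Xw)_l$ is a product of three averages, each of at least $k$ independent signs. By Hoeffding's inequality, with high probability all these averages are at most $\sqrt{4\log N/k}$ in absolute value. Thus

$$Xw=\mathbf 1_{K_0}+e,\qquad\|e\|_\infty\le(4\log N/k)^{3/2}=o(k/N),$$

where the last step uses $\epsilon<1/20$.

Call row $i$ *clean* if $\Gamma_{il}=0$ for all $l\in K_0$. At most $4ks\le N^{1/2+8\epsilon}$ rows are not clean. For a clean row, $(R\mathbf 1_{K_0})_i=\sqrt s\,|K_0|/N$, while $|(Re)_i|\le3\sqrt s\,\|e\|_\infty$. Therefore

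$$(Ww)_i\ge(1-o(1))N^{-\epsilon}\frac{k\sqrt s}N-\tau\ge\tfrac17N^{-1/2+2\epsilon}-\tau\ge2\tau.$$

Given $W$, the value $(Mw)_i$ is an average of at least $k^3$ independent signs and has mean $(Ww)_i$. It falls below $\tau$ with probability at most $e^{-k^3\tau^2/2}=o(1/N)$. This proves Part 1.

*Part 2.* Fix $X$ and $R$ satisfying Lemmas 10 and 11, so that only $U$ is random. All $o(1)$ terms below are uniform in $w$.

We first consider a fixed probability vector $w$, with $v$, $c$ and $L$ as in Lemma 12. The two lemmas give

$$\|RXv\|_2\le\sqrt N(\log N)^3\big(\|v\|_2+N^{-1/2}\|v\|_1\big).$$

Hence all but $N^{1-\epsilon}(\log N)^6$ rows satisfy $|(RXv)_i|\le N^{\epsilon/2}(\|v\|_2+N^{-1/2}\|v\|_1)$. Since $v$ is nonnegative, these rows satisfy

$$(Wv)_i\le\tfrac c2\|v\|_2-\tfrac\tau2\|v\|_1. \tag{8}$$

Fix such a row. Write $M_{it}=Z_t+\Delta_t$ with $Z_t=\operatorname{sgn}U_{it}$. The $\Delta_t$ are independent, with mean $W_{it}$, variance at most $2\kappa$, and $\Pr(\Delta_t\ne0)\le\kappa$. With probability at least $1-L\kappa-8\kappa/c^2$, the vector $\Delta$ vanishes on the $L$ removed coordinates and

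$$\langle\Delta,v\rangle\le(Wv)_i+\tfrac c2\|v\|_2.$$

Combine this with (8) and Lemma 12, and average over the rows. We obtain

$$\frac1N\sum_i\Pr\Big(\langle M_i,w\rangle\le-\tfrac\tau2\|v\|_1\Big)\ge\frac{1-\zeta}2-o(1). \tag{9}$$

It remains to treat all $w$ simultaneously. Let $m=m(\tau)$. Let $\Phi$ be the class of all $\{0,1\}$-valued functions of a sign vector that depend only on $L$ of its coordinates and on one sum of $m$ of its coordinates, with repetitions allowed. The sum takes at most $m+1$ values, so

$$|\Phi|\le T^{L+m}\,2^{2^L(m+1)},\qquad\log|\Phi|=O(N^{1-2\epsilon}\log^2N).$$

The rows $M_i$ are independent. By Hoeffding's inequality and a union bound, with high probability

$$\Big|\frac1N\sum_i\big(\phi(M_i)-\mathbb E\phi(M_i)\big)\Big|\le N^{-\epsilon/2}\quad\text{for all }\phi\in\Phi. \tag{10}$$

Assume (10), and take any $w$. Let $\tilde v$ be $\|v\|_1$ times the average of $m$ basis vectors drawn from $v/\|v\|_1$, with $\tilde v=0$ if $v=0$. The function

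$$\phi_{\tilde v}(z)=I\Big[\langle z,w-v+\tilde v\rangle\le-\tfrac\tau4\|v\|_1\Big]$$

belongs to $\Phi$. By (7), every sign vector $z$ satisfies

$$I\Big[\langle z,w\rangle\le-\tfrac\tau2\|v\|_1\Big]-\frac2N\le\mathbb E_{\tilde v}\phi_{\tilde v}(z)\le I\big[\langle z,w\rangle\le0\big]+\frac2N.$$

Apply the right inequality to the rows of $M$, then (10), then the left inequality and (9). The fraction of rows with $\langle M_i,w\rangle\le0$ is at least $(1-\zeta)/2-o(1)$, which exceeds $\frac12-\zeta$. ■

**Proof of Theorem 4.** Suppose such a learner exists. Choose $\epsilon<1/20$ so small that $a-16a\epsilon>b-r$. Given a graph, construct $M$ and put $n=\lceil N^{1/(2a)}\rceil$. Let the core be uniform on the examples $(M_i,+1)$. Run the learner on $n$ examples from the padded distribution, and accept if it returns a voting classifier with core error at most $\frac12-\zeta$.

In the planted case (4) holds with high probability, because $N^{-1/2+\epsilon}\ge n^{-a}$ and $N^{-1/2+8\epsilon}\le n^{r-b}$. The test then accepts with probability at least $2/3-o(1)$. In the null case it accepts with probability $o(1)$, by Part 2 of Proposition 9. This contradicts the conjecture. ■

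### 6.3 Proof of Theorem 5

We combine the Gaussian rotation method of Brennan and Bresler (2019, 2020) with the random-label test for improper learners of Daniely et al. (2014).

Put $\nu=1-r$. By (5), $\nu>2a$ and $b-r>0$. The hypothesis on $r$ is equivalent to $2a-\nu/2>b-r$. So a number $\sigma$ slightly larger than $1-2a/\nu$ satisfies

$$0<\sigma<\tfrac12,\qquad\nu(1-\sigma)/2<a,\qquad\nu(\tfrac12-\sigma)>b-r.$$

Take a small $\epsilon<\sigma/4$, and put $n=\lceil N^{1/(\nu+\epsilon)}\rceil$. If $\epsilon$ is small enough, then $N^3\le n^4$ and

$$\theta_N:=N^{(\sigma-1)/2-2\epsilon}\ge n^{-a},\qquad N^{\sigma-1/2}\le n^{r-b}. \tag{11}$$

Let $A$ be the given $N\times N^3$ matrix. Draw $R$ as in (6) and put $R'=R/\log N$. We may assume the first two conclusions of Lemma 10, rejecting if they fail. Let $G_{lt}=A_{lt}|g_{lt}|$, where the $g_{lt}$ are independent standard normal variables. Let $G'$ be an independent standard normal matrix of the same size. Define, entrywise,

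$$M=\operatorname{sgn}\Big(R'G+(I-R'R'^{\top})^{1/2}G'\Big).$$

Draw independent uniform labels $y_i$, and let the core be uniform on the $N$ examples $(y_iM_i,y_i)$. Run the supposed learner on the padded distribution, and accept if its core error is at most $\frac12-\zeta$.

*Null case.* The matrix inside the sign has independent standard normal entries. Thus $M$ is uniform, and the labels are independent of the instances $y_iM_i$. The expected number of core examples drawn is $n^\nu=o(N)$, so with high probability only $o(N)$ are drawn. Given the instances, the sample and the learner's random bits, the unseen labels remain independent and uniform. The core error is therefore $\frac12-o(1)$ or more with high probability, and the test rejects.

*Planted case.* Let the submatrix have row set $K$ and column set $J$, with $|K|=k=\lceil N^{1/2-\epsilon}\rceil$ and $|J|=N$. Condition on $K$, $J$ and $R$. All but $2sk\le N^{1/2+\sigma}$ rows $i$ have $\Gamma_{il}=0$ for every $l\in K$. For such a row and $t\in J$,

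$$M_{it}=\operatorname{sgn}(\xi+d),\qquad d=\frac{\sqrt s}{N\log N}\sum_{l\in K}|g_{lt}|,$$

where $\xi$ is a centered normal variable, independent of $d$, with variance in $(0,1]$. Given $d$, the mean of $M_{it}$ is $\Pr(|\xi|<d)\ge\min(d,1)/3$. The sum in $d$ is at least $k/2$ with probability at least $1/2$. Hence

$$\mathbb EM_{it}\ge\frac{k\sqrt s}{12N\log N}\ge2\theta_N.$$

The columns are independent. So the uniform vote on $J$ has margin below $\theta_N$ on this row with probability at most $\exp(-N^{\sigma-4\epsilon}/2)=o(1/N)$. By (11), condition (4) holds with high probability. The test accepts with probability at least $2/3-o(1)$, contradicting the conjecture. ■

### 6.4 Proof of Theorem 6

We hide a distribution with three vanishing moments on a random set of coordinates. This follows the moment matching approach of Diakonikolas et al. (2017) and the correlation argument of Feldman et al. (2017). The gain over Theorem 5 comes from giving all ordinary examples exactly the same margin. Their coordinates are then negatively correlated, which offsets the positive correlation created by the exceptional examples.

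Put $\nu=1-r$ and $\beta=b-r$. The hypothesis on $r$ is equivalent to $8a-6\beta>\nu$. With (5), this gives $0<\beta<a$. Let

$$\lambda=n^\beta,\qquad m=\lfloor n^{2a-\beta}/16\rfloor,\qquad d=\sqrt{\lambda/m}=o(1).$$

Choose $\theta$ so that $\theta m$ is an integer of the same parity as $m$, within $2$ of $\frac12\sqrt{m/\lambda}$. Then $\theta=(2+o(1))n^{-a}$.

**Lemma 13** *There is a permutation-invariant distribution $Q$ on $\{-1,+1\}^m$ under which $\sum_tz_t=\theta m$ with probability at least $1-1/\lambda$. Its moments $Q_j=\mathbb E_Q[z_1\cdots z_j]$ vanish for $j=1,2,3$, and $Q_j^2=o(n^{-\nu})$ for every fixed $j\ge4$.*

**Proof of Lemma 13.** Let $\mu_j$ be the mean of $z_1\cdots z_j$ under the uniform distribution on the slice $\sum_tz_t=\theta m$. Multiplying the equation of the slice by $z_1\cdots z_j$ gives

$$\theta m\,\mu_j=j\mu_{j-1}+(m-j)\mu_{j+1}.$$

Here $\mu_0=1$, $\mu_1=\theta$ and $\theta^2m=o(1)$. It follows that $\mu_2=-(1+o(1))/m$, and by induction that $\mu_j=O(m^{-j/2})$ for each fixed $j$.

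For $j=1,2,3$, the numbers $-\lambda\mu_j/d^j$ tend to $-\frac12$, $1$ and $0$. Regarded as moments, they have variance tending to $3/4$. Any three moments with positive variance are realized by a two-point distribution whose atoms depend continuously on them. Indeed, for $x>0$ the centered distribution on $\{x,-1/x\}$ has variance one and third moment $x-1/x$, and it can be scaled and shifted. So there is a random variable $\eta$ with $|\eta|=O(d)<1$ and $\mathbb E\eta^j=-\lambda\mu_j$ for $j=1,2,3$.

With probability $\lambda/(1+\lambda)$, let $Q$ draw uniformly from the slice. Otherwise let it draw $\eta$, and then independent signs with mean $\eta$. Then

$$Q_j=\frac{\lambda\mu_j+\mathbb E\eta^j}{1+\lambda}.$$

This vanishes for $1\le j\le3$. For fixed $j\ge4$ it is $O(m^{-2}+d^4/\lambda)=O(n^{3\beta-4a})=o(n^{-\nu/2})$. ■

**Proof of Theorem 6.** For an $m$-subset $J$ of the $T=n^4$ coordinates, define a core $\mathcal D_J$ as follows. Draw $z_J$ from $Q$, draw the other coordinates of $z$ and the label $y$ uniformly, and return $(yz,y)$. The uniform vote on $J$ satisfies (4).

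Let $\mathcal D_0$ be the uniform distribution on examples, and let $\rho_J$ be the density of $\mathcal D_J$ with respect to it. We have $\rho_J=\sum_{F\subseteq J}Q_{|F|}\prod_{t\in F}(yx_t)$, with $Q_0=1$. In $L_2(\mathcal D_0)$, therefore,

$$\langle\rho_J-1,\rho_{J'}-1\rangle=\sum_{\emptyset\ne F\subseteq J\cap J'}Q_{|F|}^2. \tag{12}$$

Suppose the learner makes at most $n^C$ queries, with $C$ a positive integer. Let $J,J'$ be independent and uniform, and put $\ell=|J\cap J'|$. Then $\Pr(\ell\ge j)\le(m^2/T)^j\le n^{-2j}$, so

$$\mathbb E\big[2^\ell\,I[\ell\ge C+2]\big]=O(n^{-2C-4}).$$

The right side of (12) is $o(n^{-\nu})$ when $\ell\le C+1$, and is always at most $2^\ell$. So every family $\mathcal J$ of probability at least $n^{-C-1}$ satisfies

$$\big\|\mathbb E[\rho_J\mid J\in\mathcal J]-1\big\|^2\le o(n^{-\nu})+O(n^{-2})<\tfrac12n^{-\nu}. \tag{13}$$

We claim that each query $\phi$ satisfies

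$$\big(\mathbb E_{\mathcal D_J}\phi-\mathbb E_{\mathcal D_0}\phi\big)^2\le\tfrac12n^{-\nu}\operatorname{Var}_{\mathcal D_0}\phi \tag{14}$$

for all but a fraction $2n^{-C-1}$ of the sets $J$. Otherwise, the sets violating (14) in one of the two directions would form a family of probability at least $n^{-C-1}$. Averaging over it and applying the Cauchy–Schwarz inequality would contradict (13).

Let $\alpha$ and $\alpha_0$ be the means of $\phi$ under the padded versions of $\mathcal D_J$ and $\mathcal D_0$. Since $pn^{-\nu}=1/n$, inequality (14) gives

$$(\alpha-\alpha_0)^2\le\frac{p\operatorname{Var}_{\mathcal D_0}\phi}{2n}\le\frac{\alpha_0(1-\alpha_0)}{2n}\le\frac{\alpha(1-\alpha)+|\alpha-\alpha_0|}{2n}.$$

Thus $|\alpha-\alpha_0|\le\max\{1/n,\sqrt{\alpha(1-\alpha)/n}\}$, and $\alpha_0$ is a permitted answer.

Fix the learner's random bits and answer each query with its $\alpha_0$. The queries and the output then do not depend on $J$. Treat the error indicator of the output as one more query; its mean under $\mathcal D_0$ is at least $1/2$. For all but an $O(1/n)$ fraction of the sets $J$, every answer is permitted and the core error is at least $\frac12-o(1)$. By averaging, there is one $J$ for which this happens with probability $1-O(1/n)$ over the random bits. The learner fails on this $J$ against the oracle that returns $\alpha_0$ whenever it may. ■

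### 6.5 Proof of Corollary 7

The first part follows from (3) and from Theorem 5 with $r$ slightly below $1-2a$. In the second part $a=1-a-b=(1-b)/2$, and the upper bound is (3). The conditions on $r$ in Theorems 4, 5 and 6 become $r>b-\omega(1-b)/2$, with $\omega=1$, $2/3$ and $6/7$. They allow $r=0$ exactly when $b<\omega/(2+\omega)$. ■

### 6.6 Proof of Theorem 8

For the first part, fix $f$ and $\theta$. Put $q=P_{\mathcal S}(yf(x)<\theta)$ and $B_0=(\log T)/n+D^{-1}(q,u(\theta))$. If $B_0\ge1/2$, then $B(g)\le2\le4B_0$.

Otherwise (1) gives $q\le B_0$ and $u(\theta)\le2B_0$. Also $1/\theta\le\sqrt{nu(\theta)}$ and $nB_0\ge1$. Theorem 2 yields

$$B(g)\le16B_0\sqrt{2nB_0}+66B_0\le90\sqrt n\,B_0^{3/2}.$$

Since $B(g)\le2$, we get $B(g)^3\le16200\,nB_0^3$, and so $B(g)\le26n^{1/3}B_0$. Take the infimum over $f$ and $\theta$.

For the second part, apply Proposition 9 with $\epsilon<\min\{1/20,\varepsilon/6\}$. Form a training set by repeating each example $(M_i,+1)$ exactly $\lceil\sqrt N\rceil$ times. Then $n=(1+o(1))N^{3/2}$ and $n\le T=N^3\le n^2$. In the planted case, (1) with $\theta=N^{-1/2+\epsilon}$ gives, with high probability,

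$$B^*\le2N^{-1/2+8\epsilon}+\tilde O(N^{-1/2})\le n^{-1/3+\varepsilon}.$$

In the null case, with high probability every voting classifier has training error above $\frac12-\zeta$. An algorithm as in the statement would distinguish the two cases.

Finally, $B(g)$ is at least the training error of $g$. An algorithm with ratio $n^{1/3-\varepsilon}$ would therefore have training error at most $n^{-\varepsilon/2}$ whenever $B^*\le n^{-1/3+\varepsilon/2}$, which we have just excluded. ■

## 7. Conclusions

The Emargin bound tolerates about $1/\theta^2$ margin errors with no loss in rate. Under the bipartite planted clique conjecture, efficient learners tolerate only about $1/\theta$. For convex combinations of a general base class, the soft-margin program has the optimal exponent under the ordinary planted clique conjecture, both for learning beyond this threshold and for minimizing the bound. These are worst-case statements, and they leave room for better reweighting methods on particular data.

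For arbitrary outputs, and for base classes closed under negation, we have located the threshold but not the exact loss beyond it. The exponent of $\Lambda$ lies between $2/3$ and $1$ under the bipartite conjecture, and is at least $6/7$ for statistical queries. Closing this gap remains open.

## References

B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48, 2019.

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 11, 1999.

M. Brennan and G. Bresler. Average-case lower bounds for learning sparse mixtures, robust estimation and semirandom adversaries. arXiv:1908.06130, 2019.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

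A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. In *STOC*, 2014.

A. Demiriz, K. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 46, 2002.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335, 2019.

I. Diakonikolas, D. Kane, and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220, 2020.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

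V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64, 2017.

W. Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. *Artificial Intelligence*, 203, 2013.

A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. arXiv:1909.12518, 2019.

A. Grønlund, L. Kamma, and K. G. Larsen. Margins are insufficient for explaining gradient boosting. arXiv:2011.04998, 2020.

M. Jerrum. Large cliques elude the Metropolis process. *Random Structures and Algorithms*, 3, 1992.

K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

W. Martinez and J. B. Gray. On the insufficiency of the large margins theory in explaining the performance of ensemble methods. arXiv:1906.04063, 2019.

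G. Rätsch, T. Onoda, and K.-R. Müller. Soft margins for AdaBoost. *Machine Learning*, 42, 2001.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61, 2008.

R. Schapire, Y. Freund, P. Bartlett, and W. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

R. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

L. Wang, M. Sugiyama, Z. Jing, C. Yang, Z.-H. Zhou, and J. Feng. A refined margin analysis for boosting algorithms via equilibrium margin. *Journal of Machine Learning Research*, 12:1835–1863, 2011.
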